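# A Generic Constraint Qualification and Necessary Optimality Conditions for Multiobjective Bilevel Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Gadhi and Dempe rewrote a multiobjective bilevel problem (P) by means of a max–min function, in the hope that the nonsmooth Mangasarian–Fromovitz constraint qualification could hold at every feasible point. It holds at none. We show that, for generic data, it holds at all of them once the multipliers are measured by their moments of order at most two. We treat inequality constrained problems on a compact domain, with $C^3$ constraints and lower level objective, in all dimensions. No convexity or constraint qualification is assumed in the lower level. The renormalized condition holds on an open and dense set of data that does not depend on the upper level objectives. It makes (P) locally equivalent to its reformulation. For arbitrary locally Lipschitz objectives it yields a normal multiplier rule, whose second-order terms cannot be omitted. We also prove that the bilevel feasible set is topologically stable for an open and dense set of $C^\infty$ data.

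**Keywords** Bilevel programming · Multiobjective optimization · Constraint qualification · Optimality conditions · Genericity · Topological stability

## 1 Introduction

In a bilevel problem, a leader optimizes over the global solutions of a follower's parametric problem; see [1] for the general theory. Optimality conditions are usually obtained from a single level reformulation. The standing difficulty is that these reformulations violate the usual constraint qualifications.

Ye and Zhu [2] observed that the value function reformulation violates the nonsmooth Mangasarian–Fromovitz constraint qualification (MFCQ), and used partial calmness instead. They later added the follower's first-order conditions [3], and Ye [4] extended this combined approach to several objectives. Ma, Yao, Ye and Zhang [5] added second-order conditions, again under partial calmness. Multipliers for competing lower level solutions go back to Mirrlees [6], and Araujo and Moreira [7] combined them with second-order terms. Jongen and Shikhman [8] described the generic feasible set, and Ke, Yao, Ye and Zhang [9] proved that partial calmness of the combined program is generic. These two results are the closest to ours. Both rest on a classification of singularities and require the leader's variable to be one-dimensional. Jiang, He, Hong and Zhang [10] showed that small perturbations cannot, in general, make the lower level regular for every decision of the leader. Bai, Zeng and Zhang [11] obtained stationarity conditions by rescaling unbounded multipliers, for convex lower level problems under several MFCQ-type assumptions.

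Gadhi and Dempe [12] replaced the value function by a max–min function $\Psi$, which is Lipschitz even where the follower's constraints degenerate. Their aim was a locally equivalent problem that can satisfy MFCQ at every feasible point. In fact MFCQ always fails there, and the equivalence can fail too (Remark 3.1). We reach their aim by changing the way multipliers are measured. For $C^3$ data with inequality constraints, under the compactness assumption (A) below, we introduce a renormalized MFCQ and prove the following in all dimensions.

- It holds at every feasible point for an open and dense set of data, and for almost every member of an explicit family of perturbations of any $C^\infty$ data (Theorem 4.1).
- It implies local equivalence, and the ordinary nonsmooth MFCQ for all small positive relaxations (Theorem 3.1).
- It gives a normal multiplier rule at local weak efficient solutions, for any locally Lipschitz objectives. The same rule holds at limits of approximate KKT points of the relaxations (Theorem 3.2).

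For nonlinear programs with compact feasible set, MFCQ also characterizes topological stability of that set [13]. By a separate argument, we show that bilevel feasible sets are topologically stable for an open and dense set of $C^\infty$ data (Theorem 4.2).

Several ideas are borrowed. The description of a closure by a max–min inequality comes from generalized semi-infinite programming [14]. Our moments of order zero and one resemble the rescaled multipliers of [11]. The use of isotropic sets with Sard's theorem comes from microlocal geometry [15, Chap. VIII]. Theorem 4.2 adapts the method of Thom and Mather [16].

Section 2 collects the tools, Sect. 3 derives the optimality conditions, Sect. 4 proves the generic properties, and Sect. 5 concludes.

## 2 Preliminaries

Inequalities between vectors are componentwise, $\mathbf 1=(1,\dots,1)$, and $|\cdot|$ is the Euclidean norm. Smooth means $C^\infty$. The $C^k$ topology is that of uniform convergence on compact sets of the derivatives up to order $k$. With respect to the maximum norm, the oriented distance of Hiriart-Urruty [17] to the negative orthant is $\Delta_{-\mathbb R^n_+}(v)=\max_m v_m$. The symbol $\partial$ denotes the Clarke subdifferential.

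**Proposition 2.1** [18] *Let $\varphi,\varphi_1,\dots,\varphi_k$ be locally Lipschitz.*

1. *$\partial\varphi(w)$ is the convex hull of the limits of gradients at points of differentiability tending to $w$. The map $\partial\varphi$ is locally bounded and has closed graph.*
2. *$\partial(\max_i\varphi_i)$ lies in the convex hull of the sets $\partial\varphi_i$ with $i$ active. Moreover, $\partial\sum\varphi_i\subset\sum\partial\varphi_i$ and $\partial(\varphi^2)\subset2\varphi\,\partial\varphi$.*
3. *If $w$ minimizes $\varphi$ on a closed convex set $C$, then $0\in\partial\varphi(w)+N_C(w)$.*

**Proposition 2.2** [19, 20]

1. *Closures and projections of semialgebraic sets are semialgebraic. A semialgebraic set-valued map with nonempty values has a semialgebraic selection.*
2. *A semialgebraic map of one variable is $C^1$ with monotone coordinates on each of finitely many open intervals that cover its domain up to finitely many points. In a semialgebraic family, the numbers of intervals and points are bounded.*
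3. *A semialgebraic set has a finite Whitney stratification into smooth semialgebraic manifolds, compatible with any given semialgebraic subset.*

**Proposition 2.3** (Malgrange [21, Chap. IV]) *Let $\mathcal M$ be a finitely generated module over the ring of smooth germs at $(\tau_0,z_0)$. Let $\mathfrak m$ be the maximal ideal of the ring $\mathcal E$ of smooth germs at $\tau_0$. If $\mathcal M/\mathfrak m\mathcal M$ is finite-dimensional, then $\mathcal M$ is finitely generated over $\mathcal E$.*

**Proposition 2.4** [16, Chaps. I, II] *Products of Whitney stratified sets, and their preimages under smooth maps transversal to all strata, are Whitney stratified. Let a smooth map to an open interval be proper on a locally closed Whitney stratified set and a submersion on each stratum. Then its fibers in that set are homeomorphic by homeomorphisms that preserve the strata.*

## 3 Necessary Optimality Conditions

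Let $X\subset\mathbb R^{n_1}$ and $\Theta\subset\mathbb R^{n_2}$ be closed balls. Put $\Omega=X\times\Theta$, $d=n_1+n_2$ and $w=(x,y)$. Consider
$$(\mathrm P)\qquad \mathbb R^n_+\text{-Minimize }F(w)\quad\text{subject to }w\in M:=\{w\in\Omega: G(w)\le0,\ y\in S(x)\},$$
where $S(x)$ is the set of global minimizers of $f(x,\cdot)$ on $Y(x):=\{z\in\Theta:g(x,z)\le0\}$. The map $F=(F_1,\dots,F_n)$ is locally Lipschitz. The *data* $f$, $g=(g_1,\dots,g_q)$ and $G=(G_1,\dots,G_p)$ are $C^3$ on $\mathbb R^d$. Throughout, the balls serve only to localize the problem:
$$(\mathrm A)\qquad \max_jG_j>0\ \text{ on }\operatorname{bd}X\times\Theta,\qquad \max_sg_s>0\ \text{ on }X\times\operatorname{bd}\Theta .$$
This is an open condition on the data. A feasible point $\bar w$ is a *local weak efficient solution* if no nearby feasible $w$ satisfies $F(w)<F(\bar w)$.

Set
$$h(w,z)=(h_0,\dots,h_q)(w,z):=\big(f(x,z)-f(x,y),\,g(x,z)\big).\tag{1}$$
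The function $\Psi$ of [12], for the maximum norm, and the associated residual are
$$\Psi(w):=-\min_{z\in\Theta}\max_{0\le i\le q}h_i(w,z),\qquad r(w):=\max\Big\{\Psi(w),\ \max_{1\le s\le q}h_s(w,y),\ \max_jG_j(w)\Big\}.\tag{2}$$
Taking $z=y$ shows that $r\ge0$. For $\varepsilon\ge0$, let $(\mathrm P^*_\varepsilon)$ be the problem of minimizing $F$ on $\Omega$ subject to $\Psi\le\varepsilon$, $g\le\varepsilon\mathbf1$ and $G\le\varepsilon\mathbf 1$. The reformulation of [12] is $(\mathrm P^*_0)$. Its feasible set $E:=\{w\in\Omega:r(w)=0\}$ is compact, and $M\subset E\subset\operatorname{int}\Omega$.

Let $\partial^\sharp r(w)\supset\partial r(w)$ be the convex hull of the subdifferentials of those functions $\Psi$, $h_s(w,y)$, $G_j$ that attain the maximum in (2). At a point with $r(w)=\varepsilon$, the nonsmooth MFCQ for $(\mathrm P^*_\varepsilon)$ means $0\notin\partial^\sharp r(w)$.

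**Remark 3.1** Every $w\in E$ minimizes $r$, so $0\in\partial^\sharp r(w)$. Thus MFCQ fails at every feasible point of $(\mathrm P_0^*)$, and the Fritz John conditions hold trivially. Also, contrary to [12, Lemma 3.2], $E$ can be larger than $M$, and even larger than $\operatorname{cl}M$. For $f=y$, $g=y^2(y-1)(y-2)$ and $\Theta=[-3,3]$, one has $S(x)=\{0\}$ but $\Psi(x,1)=g(x,1)=0$.

We shall need perturbations of $h$ that are not of the form (1). A *system* is a pair $(h,G)$ of $C^3$ maps such that $h_0(w,y)=0$ for all $w=(x,y)$, $\max_{s\ge1}h_s>0$ on $\Omega\times\operatorname{bd}\Theta$, and $G$ satisfies (A). We define $r$ and $E$ for a system as above. The distance between systems is measured in $C^3(\Omega\times\Theta)$.

For $\zeta=(\rho,u)\in\mathbb R\times\mathbb R^{n_2}$, Taylor's formula gives
$$h(w,y+\rho u)=a(w)+\rho B(w)u+\rho^2R(w,\zeta),\tag{3}$$
where $a(w)=h(w,y)$, $B(w)=\nabla_zh(w,y)$ and
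$$R(w,\zeta)=\int_0^1(1-t)\,\nabla^2_{zz}h(w,y+t\rho u)[u,u]\,dt .$$
For $0\le N\le d+2$ and $\boldsymbol\zeta=(\zeta_1,\dots,\zeta_N)$, we call
$$J(w,\boldsymbol\zeta):=\big(G,a,B,(\zeta_k,R_k,D_k',D_k'')_{k\le N}\big)$$
the *jet*. Here $G,a,B$ are evaluated at $w$, and $R_k,D_k',D_k''$ are the values of $R,\partial R/\partial\rho,\nabla_uR$ at $(w,\zeta_k)$.

Now regard the entries of $J$ as free variables, with $a_0=0$. Let $\omega=(\beta,\alpha,b,\nu_1,\dots,\nu_N)$, where $\beta\in\mathbb R^p$, $\alpha\in\mathbb R^q$, $b\in\mathbb R^{(q+1)\times n_2}$ and $\nu_k\in\mathbb R^{q+1}$. Put
$$L(J,\omega):=\langle\beta,G\rangle+\sum_{s=1}^q\alpha_sa_s-\langle b,B\rangle-\sum_k\langle\nu_k,R_k\rangle .$$
For $\varepsilon>0$, let $\Lambda_N^\varepsilon$ consist of the pairs $(J,\omega)$ with $\rho_k>0$, $|u_k|=1$ and $\beta\ge0$ for which there are $\mu\in\mathbb R_+^q$ and $\lambda_k\in\mathbb R^{q+1}_+$ such that:

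- **(M1)** $G\le\varepsilon\mathbf1$, $a\le\varepsilon\mathbf1$, $\beta_j(G_j-\varepsilon)=0$ and $\mu_s(a_s-\varepsilon)=0$;
- **(M2)** $T_k:=a+\rho_kBu_k+\rho_k^2R_k\le-\varepsilon\mathbf1$ and $\lambda_{ki}(T_{ki}+\varepsilon)=0$;
- **(M3)** $\langle\lambda_k,Bu_k+2\rho_kR_k+\rho_k^2D_k'\rangle=0$ and $\lambda_k^{T}(B+\rho_kD_k'')=0$;
- **(M4)** $\alpha_s=\mu_s-\sum_k\lambda_{ks}$, $\ b=\sum_k\rho_k\lambda_ku_k^T$ and $\nu_k=\rho_k^2\lambda_k$.

Conditions (M1)–(M3) are the usual multiplier conditions for $(\mathrm P^*_\varepsilon)$, with $\Psi$ attained at the points $y+\rho_ku_k$. Condition (M4) replaces $\mu$ and $\lambda_k$, which may blow up as $\varepsilon\downarrow0$, by moments about $y$.

Let $\Lambda_N^0$ be the set of limits of points of $\Lambda_N^{\varepsilon_l}$ with $\varepsilon_l\downarrow0$. It is closed, semialgebraic and a cone in $\omega$. It depends only on the dimensions, and not on the data.

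**Definition 3.1** A *multiplier at* $w\in\operatorname{int}\Omega$ is a pair $(\boldsymbol\zeta,\omega)$ with $N\le d+2$, $y+\rho_ku_k\in\Theta$ and $(J(w,\boldsymbol\zeta),\omega)\in\Lambda_N^{r(w)}$. We write $\nabla_wL$ for the gradient of $L(J(\cdot,\boldsymbol\zeta),\omega)$ at $w$. The *renormalized MFCQ* (RMFCQ) holds at $w\in E$ if every multiplier at $w$ with $\nabla_wL=0$ has $\omega=0$.

The key property of $\Lambda_N^0$ is that it is isotropic for the one-form
$$\vartheta:=\langle\beta,dG\rangle+\sum_s\alpha_s\,da_s-\langle b,dB\rangle-\sum_k\langle\nu_k,\,dR_k-D_k'\,d\rho_k-D_k''\,du_k\rangle .$$

**Lemma 3.1** *The set $\Lambda_N^0$ is a finite union of smooth manifolds on which $\vartheta$ vanishes. Moreover, $L=0$ on $\Lambda_N^0$.*

*Proof* Consider a $C^1$ curve of points $(\varepsilon,J,\omega)$ with $\varepsilon>0$ and $(J,\omega)\in\Lambda_N^\varepsilon$. A nonpositive function has derivative zero wherever it vanishes. Hence (M1) and (M2) give
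$$\sum_j\beta_j\,d(G_j-\varepsilon)+\sum_s\mu_s\,d(a_s-\varepsilon)-\sum_{k,i}\lambda_{ki}\,d(T_{ki}+\varepsilon)=0 .$$
By (M3),
$$\langle\lambda_k,dT_k\rangle=\langle\lambda_k,da\rangle+\rho_k\langle\lambda_k,(dB)u_k\rangle+\langle\nu_k,dR_k-D_k'd\rho_k-D_k''du_k\rangle .$$
With (M4), this proves the first of the identities
$$\vartheta=\|(\beta,\mu,\lambda)\|_1\,d\varepsilon,\qquad L=\|(\beta,\mu,\lambda)\|_1\,\varepsilon .\tag{4}$$
The second follows directly from (M1), (M2) and (M4).

Let $\gamma:[0,1]\to\Lambda_N^0$ be a semialgebraic $C^1$ curve. For each $\tau$, the semialgebraic function $\varepsilon\mapsto\operatorname{dist}(\gamma(\tau),\Lambda_N^\varepsilon)$ has lower limit zero as $\varepsilon\downarrow0$, so it tends to zero. We can therefore select $\gamma_\varepsilon(\tau)\in\Lambda_N^\varepsilon$, semialgebraic in $(\varepsilon,\tau)$, with $\gamma_\varepsilon(\tau)\to\gamma(\tau)$ for every $\tau$.

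Suppose that $\vartheta(\gamma')$ is nonzero somewhere. Then it has a strict sign on some interval. By Proposition 2.2(2), there are $\varepsilon_l\downarrow0$ and a nondegenerate compact subinterval $I$ on which all $\gamma_{\varepsilon_l}$ are $C^1$ with monotone coordinates: pass to a subsequence along which the break points converge, and avoid their limits. On $I$, monotonicity makes the convergence uniform and the lengths bounded. Therefore
$$\int_I\vartheta(\gamma')=\lim_l\int_I\vartheta(\gamma_{\varepsilon_l}')=0$$
by (4), a contradiction. Every tangent vector of a smooth semialgebraic manifold is the velocity of a semialgebraic $C^1$ curve. So Proposition 2.2(3) gives the first assertion.

Finally, fix $\tau$. For small $\varepsilon$, the curve $\varepsilon\mapsto\gamma_\varepsilon(\tau)$ is $C^1$ and has finite length, so $\vartheta$ is integrable along it. By (4), $\vartheta=L\,d\varepsilon/\varepsilon$ on this curve. Since $L$ converges, its limit $L(\gamma(\tau))$ is zero. Constant curves $\gamma$ give the second assertion. □

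The next lemma puts the multipliers in explicit form. Let $\varphi=(\varphi_0,\dots,\varphi_q):=(f,g)$, and denote the cone of lower level Fritz John multipliers by
$$\mathrm{FJ}(x,z):=\{\lambda\in\mathbb R_+^{q+1}:\nabla_z\langle\lambda,\varphi\rangle(x,z)=0,\ \lambda_sg_s(x,z)=0\ \ (s\ge1)\}.$$

**Lemma 3.2** *Let $(\boldsymbol\zeta,\omega)$ be a multiplier at $\bar w\in M$ for the system (1). Then $\nabla_wL$ is the gradient at $\bar w$ of*
$$\mathcal L(x,y)=\langle\beta,G\rangle+\langle\gamma,g\rangle-\sum_{i=0}^q\mathcal A_i\varphi_i+\sum_{k:\,\rho_k>0}\big(\lambda_{k0}f(x,y)-\langle\lambda_k,\varphi(x,z_k)\rangle\big).$$
*Here $\gamma\in\mathbb R^q$, $v_i\in\mathbb R^{n_2}$,*
$$\mathcal A_i\psi:=\langle v_i,\nabla_y\psi\rangle+\langle W_i,\nabla_{yy}^2\psi\rangle,\qquad W_i:=\tfrac12\sum_{k:\,\rho_k=0}\nu_{ki}\,u_ku_k^T,$$
*and the following hold at $\bar w$:*

- **(E1)** $\beta\ge0$ *and* $\langle\beta,G\rangle=0$; *if* $g_s<0$, *then* $\gamma_s=0$ *and* $v_s=0$;
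- **(E2)** *if* $\rho_k>0$, *then* $z_k\in S(\bar x)\setminus\{\bar y\}$ *and* $\lambda_k\in \mathrm{FJ}(\bar x,z_k)$; *if* $\rho_k=0$, *then* $\nu_k\in \mathrm{FJ}(\bar x,\bar y)$;
- **(E3)** $\sum_i\big(v_i\nabla_y\varphi_i^T+2W_i\nabla^2_{yy}\varphi_i\big)=0$;
- **(E4)** $\mathcal A_i\varphi_i=0$, $\ \mathcal A_if\le0$ *and* $W_i\nabla_y\varphi_i=0$ *for every* $i$.

*Moreover, $\omega=0$ if and only if $\beta,\gamma$ and all $v_i,\lambda_k,\nu_k$ vanish.*

*Proof* Take $(J^l,\omega^l)\in\Lambda_N^{\varepsilon_l}$ converging to $(J(\bar w,\boldsymbol\zeta),\omega)$, with associated $\mu^l,\lambda_k^l$.

If $\rho_k>0$, then $\lambda_k^l\to\lambda_k:=\nu_k/\rho_k^2$. Put $z_k=\bar y+\rho_ku_k$. In the limit, (M2), (M3) and (3) give
$$h(\bar w,z_k)\le0,\qquad\langle\lambda_k,h(\bar w,z_k)\rangle=0,\qquad\nabla_z\langle\lambda_k,h\rangle(\bar w,z_k)=0.$$
If $\rho_k=0$, multiply the equations in (M2) and (M3) by $(\rho_k^l)^2$ and pass to the limit. This proves (E2).

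Let $\sum'$ denote summation over the $k$ with $\rho_k=0$, and put $t_i^l=\sum'\lambda_{ki}^l$. Subtracting the terms with $\rho_k>0$ from (M4), we obtain limits
$$\gamma_s^l:=\mu_s^l-t_s^l\to\gamma_s,\qquad {\sum}'\rho_k^l\lambda_{ki}^lu_k^l\to v_i .$$
By (3), an index with $\rho_k>0$ contributes $-\langle\lambda_k,h(w,y+\rho_ku_k)\rangle$ to $L$. By stationarity in $z$, freezing the second argument at $z_k$ does not change the gradient at $\bar w$. For $\rho_k=0$, the $i$th component of $R(w,\zeta_k)$ is $\frac12\nabla^2_{yy}\varphi_i[u_k,u_k]$. This gives the formula for $\mathcal L$ and the last assertion. If $g_s(\bar w)<0$, then $\mu_s^l=t_s^l=0$ for large $l$, and (E1) follows.

For (E3), multiply the second equation of (M3) on the left by $\rho_k^lu_k^l$, apply $\sum'$, and pass to the limit.

By (4) and Lemma 3.1, $\varepsilon_l\|(\beta^l,\mu^l,\lambda^l)\|_1\to0$. Also $a_0^l=0$, and $t_s^la_s^l=\varepsilon_l\mu_s^l-\gamma_s^la_s^l\to0$ by (E1). Hence
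$$t_i^l(a_i^l+\varepsilon_l)\to0\quad\text{for all }i.$$
The first two relations in (E4) are now the limits of
$${\sum}'\lambda^l_{ki}(T^l_{ki}+\varepsilon_l)=0\qquad\text{and}\qquad{\sum}'\lambda_{ki}^l(T^l_{k0}+\varepsilon_l)\le0.$$
For $\rho_k=0$, the limit of $\rho_k^l\lambda_{ki}^l(T_{ki}^l+\varepsilon_l)=0$ is $\nu_{ki}\langle\nabla_y\varphi_i,u_k\rangle=0$. This gives the third relation. □

**Lemma 3.3** *Let $(h^t,G^t)$ be systems depending affinely on $t$ in an open interval, with residual $r(t,w)$. Suppose that $w\in\operatorname{int}\Omega$, $r(t,w)>0$ and $(\tau,\xi)\in\partial^\sharp r(t,w)$. Then $(h^t,G^t)$ has a multiplier at $w$ with $\omega\ne0$, $\xi=\nabla_wL$ and $\tau=\partial L/\partial t$.*

*Proof* Put $\varepsilon=r(t,w)$, and suppose that $\Psi$ is active. Then $\Psi>0$ nearby, so the minimizers $z$ in (2) lie in $\operatorname{int}\Theta$.

Let $\Psi$ be differentiable at a nearby point $(t',w')$, with minimizer $z$. The nonnegative function $\max_i(\Psi+h_i)$ vanishes at $(t',w',z)$. By Gordan's theorem, there is $\lambda$ in the unit simplex, supported on $\{i:h_i=-\Psi\}$, such that
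$$\nabla_z\langle\lambda,h\rangle=0,\qquad\nabla\Psi=-\nabla_{(t,w)}\langle\lambda,h\rangle .$$
These relations pass to the limit as $(t',w')\to(t,w)$.

Whether or not $\Psi$ is active, Proposition 2.1 and Carathéodory's theorem now show that $(\tau,\xi)$ is the gradient in $(t,w)$ of
$$\langle\beta,G^t(w)\rangle+\sum_s\mu_sh_s^t(w,y)-\sum_{k\le N}\langle\lambda_k,h^t(w,z_k)\rangle .\tag{5}$$
Here $N\le d+2$, and the weights are nonnegative, have sum one and are carried by active indices. Furthermore $h^t(w,z_k)\le-\varepsilon\mathbf1$ and $\nabla_z\langle\lambda_k,h^t\rangle(w,z_k)=0$.

Since $h^t_0(w,y)=0$, we have $z_k\ne y$. Write $z_k=y+\rho_ku_k$ with $\rho_k>0$ and $|u_k|=1$, and define $\omega$ by (M4). Then (M1)–(M3) hold. Also $\omega\ne0$, since otherwise all weights would vanish. By stationarity, the gradient of (5) is unchanged if $z_k=y+\rho_ku_k$ moves with $y$. By (3), the function (5) then becomes $L$. □

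**Lemma 3.4** *Let a system satisfy RMFCQ at $\bar w\in E$. There are $\kappa>0$ and an open neighborhood $U\subset\operatorname{int}\Omega$ of $\bar w$ such that*
$$|\omega|\le\kappa|\nabla_wL|$$
*for every multiplier, at every $w\in U$, of every sufficiently close system. In particular, these systems satisfy RMFCQ at their feasible points in $U$.*

*Proof* Otherwise there are systems converging to the given one, points $w^l\to\bar w$, and multipliers with $|\omega^l|=1$ and $\nabla_wL\to0$. Along a subsequence, $N$ is constant and $(\boldsymbol\zeta^l,\omega^l)$ converges. The residuals tend to zero. The jets and $\nabla_wL$ involve derivatives of order at most three, so they converge to the corresponding quantities at $\bar w$. The limit is thus a multiplier at $\bar w$ with $|\omega|=1$ and $\nabla_wL=0$, a contradiction. □

**Lemma 3.5** *Let a system satisfy RMFCQ at $\bar w\in E$. There is $C>0$ such that every system at a sufficiently small distance $\delta$ from it has a feasible point within $C\delta$ of $\bar w$.*

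*Proof* Let $\delta>0$, and join the two systems by a segment, with $t=0$ corresponding to the given one. Since $L$ is linear in $(h,G)$, we have $|\partial L/\partial t|\le C_0\delta|\omega|$ for a constant $C_0>0$. Put $K=C_0\kappa\delta$. Lemmas 3.3 and 3.4 give
$$|\tau|\le K|\xi|\quad\text{if }t\in[0,1],\ w\in U,\ r(t,w)>0\text{ and }(\tau,\xi)\in\partial r(t,w).\tag{6}$$
Let $\delta$ be so small that the closed ball of radius $2K$ about $\bar w$ lies in $U$. Let $(t_l,w^l)$ minimize
$$l\,r(t,w)^2+|w-\bar w|-2Kt$$
on $[0,1]\times\Omega$, and put $r_l=r(t_l,w^l)$. Comparison with $(0,\bar w)$ gives $|w^l-\bar w|\le2K$ and $l\,r_l^2\le2K$.

If $t_l<1$, Proposition 2.1 provides $(\tau,\xi)\in\partial r(t_l,w^l)$ with
$$2l\,r_l\,\tau\ge2K,\qquad 2l\,r_l\,|\xi|\le1 .$$
The first inequality forces $r_l>0$, and then (6) gives $2K\le K$. Hence $t_l=1$. Any cluster point $w$ of $(w^l)$ satisfies $r(1,w)=0$ and $|w-\bar w|\le2K$. □

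We return to the system (1).

**Theorem 3.1** *Suppose that RMFCQ holds at $\bar w\in E$. Then $\bar w$ has an open neighborhood $U$ with the following properties.*

1. *$E\cap U=(\operatorname{cl}M)\cap U$. A point of $M\cap U$ is a local weak efficient solution of $(\mathrm P)$ if and only if it is one of $(\mathrm P_0^*)$.*
2. *For every $\varepsilon>0$, problem $(\mathrm P^*_\varepsilon)$ satisfies the nonsmooth MFCQ at all its feasible points in $U$.*

*Proof* Take $U$ from Lemma 3.4. For small $\delta>0$, the pair $(h-\delta|z-y|^2\mathbf1,\,G)$ is a system. A feasible point $w$ of it satisfies $G(w)\le0$, $g(w)\le0$ and
$$\max_ih_i(w,z)\ge\delta|z-y|^2\quad\text{for all }z\in\Theta .$$
For $z\in Y(x)\setminus\{y\}$, this gives $f(x,z)>f(x,y)$. Hence $w\in M$.

RMFCQ holds throughout $E\cap U$. By Lemma 3.5, every point of $E\cap U$ is therefore a limit of points of $M$. This proves the equality of sets. An open set meets $M$ if and only if it meets $\operatorname{cl}M$, and the condition $F(w')<F(w)$ is open in $w'$. This proves the first assertion.

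The second assertion follows from Lemma 3.3, applied to a constant family, and Lemma 3.4. □

**Theorem 3.2** *Suppose that RMFCQ holds at $\bar w\in E$, and that one of the following holds.*

- **(a)** *$\bar w$ is a local weak efficient solution of $(\mathrm P)$.*
- **(b)** *There are $w^l\to\bar w$, $\theta^l$ in the unit simplex, $\xi^l\in\partial^\sharp r(w^l)$ and $t_l\ge0$, with $t_l=0$ whenever $r(w^l)=0$, such that*
$$\operatorname{dist}\Big(-t_l\xi^l,\ \sum_m\theta_m^l\,\partial F_m(w^l)\Big)\to0 .$$

*Then there are $\theta\in\mathbb R_+^n$ with $\sum_m\theta_m=1$ and a multiplier at $\bar w$ such that*
$$0\in\sum_{m=1}^n\theta_m\,\partial F_m(\bar w)+\nabla_wL .\tag{7}$$
*If $\bar w\in M$, in particular in case (a), then $\nabla_wL=\nabla\mathcal L(\bar w)$ and (E1)–(E4) hold.*

*Proof* Assume (b). By Lemma 3.3, $t_l\xi^l=\nabla_wL$ for a multiplier $(\boldsymbol\zeta^l,\omega^l)$ at $w^l$; if $t_l=0$, take $N=0$ and $\omega^l=0$. The vectors $t_l\xi^l$ are bounded. By Lemma 3.4, so are the $\omega^l$, even if $t_l\to\infty$. A subsequence converges to a multiplier at $\bar w$, and (7) follows from Proposition 2.1(1).

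Assume (a). By Theorem 3.1, the function $\psi=\Delta_{-\mathbb R_+^n}(F-F(\bar w))$ is nonnegative on $E\cap V$ for some closed ball $V\subset\operatorname{int}\Omega$ about $\bar w$. Let $w^l$ minimize
$$\psi(w)+|w-\bar w|^2+l\,r(w)^2$$
on $V$. The minimum is at most zero. Thus any cluster point $w$ lies in $E$ and satisfies $\psi(w)+|w-\bar w|^2\le0$, so $w^l\to\bar w$. For large $l$,
$$0\in\partial\psi(w^l)+2(w^l-\bar w)+2l\,r(w^l)\,\partial r(w^l).$$
This gives (b) with $t_l=2l\,r(w^l)$. The last assertion is Lemma 3.2. □

**Remark 3.2** The trace of (E3), together with (E4), gives $\sum_i\langle W_i,\nabla^2_{yy}\varphi_i\rangle=0$. Suppose that $S(\bar x)=\{\bar y\}$ and that $\bar y$ satisfies linear independence, strict complementarity and the second-order sufficient condition, with multiplier $\bar\lambda$ and $\bar\lambda_0=1$. Each $\nu_k$ is then a multiple of $\bar\lambda$. If it is nonzero, (E4) makes $u_k$ tangent to the active constraints, so the identity above forces $W_i=0$. Next, (E3) and (E4) give $v_i=\bar\lambda_iv_0$ with $v_0$ tangent. Thus (7) reduces to the classical rule obtained from the implicit function theorem.

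**Example 3.1** Let $f=y$, $g=y^2-x$, $G=x^2-1$ and $X=\Theta=[-2,2]$. At the origin the lower level problem has no KKT multiplier. By (E2), there are no points $z_k$ and $W_0=0$. Then (E4) gives $v_0=0$, $W_1=0$ and $v_1\le0$. Hence $\nabla\mathcal L=(-\gamma,-2v_1)$, and RMFCQ holds. The vectors of this form with $v_1\le0$ make up exactly the polar of the tangent cone to $M$, which is locally the half parabola $\{(y^2,y):y\le0\}$.

**Example 3.2** The matrices $W_i$ cannot be omitted, even for generic problems. Let $X\subset\mathbb R^2$ and $\Theta\subset\mathbb R$ be the balls of radius $2$ about the origin, and let
$$f=y^4+x_1y^2+x_2y,\quad g=y^2-1,\quad G=|x|^2-1,\quad F=(x_1+y,\ x_1-y).$$
The map $(f_y,f_{yy},f_{yyy})$ has a nondegenerate zero at the origin. After any $C^4$-small perturbation of $f,g,G,F$, it has a zero $\bar w$ nearby. Since $f_{yyyy}>0$, we have $S(\bar x)=\{\bar y\}$.

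Near $\bar w$, the set $M$ lies in $\{f_y=0,\ f_{yy}\ge0\}$. For the unperturbed data, the linearization of this set is $\{e:e_2=0,\ e_1\ge0\}$, and there $\max_m\langle\nabla F_m,e\rangle=e_1+|e_3|\ge|e|$. Positivity on unit vectors of the linearization persists under perturbation, so $\bar w$ is a local weak efficient solution.

If all $W_i$ vanished, (7) would read $\sum_m\theta_m\nabla F_m=v_0\nabla f_y$. This is impossible, because the left side is close to $(1,0,\theta_1-\theta_2)$ and $\nabla f_y$ is close to $(0,1,0)$.

## 4 Generic Properties

The next lemma is a Sard theorem for $\Lambda_N^0$. The maps in it need not be semialgebraic, and no transversality is required.

**Lemma 4.1** *Let $\Phi$ be a smooth map from a Euclidean space to the space of pairs $(J,\omega)$. Let $\pi$ be a smooth map from the same space to $\mathbb R^k$, $k\ge1$. Let $Z$ be the set of points $v$ such that $\Phi(v)\in\Lambda_N^0$ and $(\Phi^*\vartheta)_v=\langle\theta,D\pi(v)\,\cdot\,\rangle$ for some $\theta\ne0$. Then $\pi(Z)$ has measure zero.*

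*Proof* By Lemma 3.1, $\Lambda_N^0$ is a countable union of manifolds $\Lambda'=\{\chi=0\}$ on which $\vartheta$ vanishes, where $\chi$ is a submersion on an open set $O$. Fix one of them and put $Z'=Z\cap\Phi^{-1}(\Lambda')$. We show by induction on $\dim V$ that $\pi(Z'\cap V)$ is null for every submanifold $V$ of $\Phi^{-1}(O)$. If $\dim V=0$, this set is countable.

Let $v\in Z'\cap V$, and suppose first that $D(\chi\circ\Phi)(v)$ vanishes on $T_vV$. Then $D\Phi(v)$ maps $T_vV$ into the tangent space of $\Lambda'$, so $\langle\theta,D\pi(v)\,\cdot\,\rangle$ vanishes on $T_vV$. Thus $v$ is a critical point of $\pi|_V$. By Sard's theorem, these points have a null image.

Otherwise $v$ is a regular zero of some component of $\chi\circ\Phi|_V$. The regular zeros of each component form a submanifold of dimension $\dim V-1$, to which the induction hypothesis applies. Taking $V=\Phi^{-1}(O)$ finishes the proof. □

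For $\eta=(\tau,\sigma,e_0,\dots,e_q,c)\in\mathbb R^p\times\mathbb R^q\times(\mathbb R^{n_2})^{q+1}\times\mathbb R$, consider the perturbed data
$$G_j+\tau_j,\qquad f+\langle e_0,y\rangle+c|y|^2,\qquad g_s+\sigma_s+\langle e_s,y\rangle+c|y|^2.\tag{8}$$

**Theorem 4.1** *Let $n_1,n_2,p,q\ge1$ be arbitrary. Call data satisfying (A) regular if RMFCQ holds at every point of $E$.*

1. *If $f,g,G$ are smooth, then the data (8) are regular for almost every $\eta$ for which they satisfy (A).*
2. *For $3\le k\le\infty$, the regular data are open and dense among the $C^k$ data satisfying (A).*
3. *For regular data, $E=\operatorname{cl}M$, and $(\mathrm P_\varepsilon^*)$ satisfies the nonsmooth MFCQ at every feasible point for all small $\varepsilon>0$. For every $n$ and every locally Lipschitz $F$, every local weak efficient solution of $(\mathrm P)$ satisfies (7) and (E1)–(E4).*

*Proof* Fix $N$, and let $J^\eta$ be the jet of the data (8). The map
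$$\Phi(\eta,w,\boldsymbol\zeta,\omega)=\big(J^\eta(w,\boldsymbol\zeta),\omega\big)$$
is smooth. The terms in $d\zeta_k$ cancel in the pullback of $\vartheta$, so
$$\Phi^*\vartheta=\langle\nabla_\eta L,d\eta\rangle+\langle\nabla_wL,dw\rangle .$$

We claim that $\nabla_\eta L=0$ implies $\omega=0$ on $\Phi^{-1}(\Lambda_N^0)$. The perturbation adds $\sigma_s+\langle e_s,y\rangle+c|y|^2$ to $a_s$. It adds $e_i+2cy$ to the $i$th row of $B$, and $c|u_k|^2\mathbf 1$ to $R_k$. The derivatives in $\tau$ and $\sigma$ give $\beta=0$ and $\alpha=0$. Those in the $e_i$ then give $b=0$. Finally, the derivative in $c$ gives $\sum_{k,i}\nu_{ki}|u_k|^2=0$. Since $\nu_k\ge0$ and $|u_k|=1$, the claim follows.

Hence a multiplier that violates RMFCQ gives a point of the set $Z$ of Lemma 4.1, with $\pi=\eta$ and $\theta=\nabla_\eta L$. This proves the first assertion. Density follows, because smooth data are dense in $C^k$.

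For openness, cover the compact set $E$ by finitely many neighborhoods from Lemma 3.4. On the rest of $\Omega$, $r$ is bounded away from zero. So the feasible set of nearby data lies in these neighborhoods, and Lemma 3.4 applies. The same covering contains $\{r\le\varepsilon\}$ for small $\varepsilon$. The third assertion now follows from Theorems 3.1 and 3.2. □

**Remark 4.1** Unlike the Fritz John conditions of Remark 3.1, rule (7) is restrictive. If the data and $F$ are smooth, the values of $F$ at the points of $E$ satisfying (7) form a null set in $\mathbb R^n$. To see this, apply Lemma 4.1 with $\Phi(w,\boldsymbol\zeta,\omega)=(J(w,\boldsymbol\zeta),\omega)$ and $\pi=-F(w)$.

We turn to topological stability. The idea is to absorb an arbitrary smooth perturbation into a finite-dimensional polynomial one.

Let $A(\tau,z)$ be a smooth matrix with $q+1$ rows, where $z\in\mathbb R^{n_2}$ and $\tau$ is a finite-dimensional parameter. Let $\mathcal C$ be the space of germs along $\Theta$ of smooth maps into $\mathbb R^{q+1}$. Let $\mathcal P_D\subset\mathcal C$ consist of the polynomial maps of degree at most $D$, and put $\mathcal N_\tau=\{A(\tau,\cdot)\xi:\xi\text{ smooth near }\Theta\}$. We call $\tau$ *$D$-good* if $\mathcal C=\mathcal N_\tau+\mathcal P_D$.

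**Lemma 4.2**

1. *If $\mathcal N_\tau+\mathcal P_D$ contains all polynomial maps, then $\tau$ is $D$-good.*
2. *If $\tau_0$ is $D$-good, then every smooth $\psi(\tau,z)$ can be written near $\{\tau_0\}\times\Theta$ as $A(\tau,z)\xi(\tau,z)+P(\tau)(z)$, with $\xi$ smooth and $P(\tau)\in\mathcal P_D$ smooth in $\tau$.*
3. *The set of $D$-good parameters is open.*

*Proof* (1) The polynomial maps have a finite-dimensional image in $\mathcal C/\mathcal N_\tau$. So there is a nonzero polynomial $\chi$ in one variable such that each $\chi(z_k)$ sends every constant map, and hence all of $\mathcal C$, into $\mathcal N_\tau$. By repeated use of Hadamard's lemma at the real roots of $\chi$, every smooth function is a polynomial modulo $\chi(z_1),\dots,\chi(z_{n_2})$.

(2) The set $Z$ of points of $\Theta$ at which $A(\tau_0,\cdot)$ is not surjective is finite, since distinct such points give independent functionals on $\mathcal C/\mathcal N_{\tau_0}$. Let $\mathcal M$ be the direct sum, over $z\in Z$, of the cokernels of $A$ acting on germs at $(\tau_0,z)$. Then $\mathcal M/\mathfrak m\mathcal M$ is a quotient of $\mathcal C/\mathcal N_{\tau_0}$, so it is spanned by $\mathcal P_D$. By Proposition 2.3, applied to each summand, and Nakayama's lemma, $\mathcal P_D$ generates $\mathcal M$ over $\mathcal E$.

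Thus there is $P(\tau)$ such that $\psi-P=A\xi$ is solvable near $\{\tau_0\}\times Z$. Near the other points of $\{\tau_0\}\times\Theta$, the matrix $A$ has a smooth right inverse. A partition of unity in $z$ combines the local solutions.

(3) Apply (2) to a basis of $\mathcal P_{D+1}$. It gives $\mathcal P_{D+1}\subset\mathcal N_\tau+\mathcal P_D$ for $\tau$ near $\tau_0$. By induction on the degree, (1) applies. □

**Theorem 4.2** *Let $n_1,n_2,p,q\ge1$ be arbitrary. Among the $C^\infty$ data satisfying (A), there is an open and dense set on which the homeomorphism type of the pair $(\operatorname{cl}M,M)$ is locally constant. For these data, the pair is homeomorphic to a pair of semialgebraic sets.*

*Proof* By Theorem 4.1, we may replace $\operatorname{cl}M$ by $E$. Polynomial data are dense, and for them $E$ and $M$ are semialgebraic. So it suffices to perturb given polynomial data slightly, within the polynomials, so that the type of $(E,M)$ is constant on a $C^\infty$ neighborhood.

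Fix $t_0>\max_\Omega|f|$ and put $K=X\times[-t_0,t_0]$. For $c\in\mathcal P_D$, set
$$H(c,x,t,z)=\big(f(x,z)-t,\ g(x,z)\big)+c(z),\qquad A=\big(\nabla_zH,\ \operatorname{diag}H\big).$$

*Step 1. We arrange that, for some $D$, the parameter $(c,x,t)$ is $D$-good for all $(x,t)\in K$ and all small $c\in\mathcal P_D$.*

Work first over $\mathbb C$. Call $z$ singular if $A$ is not surjective there. This means that the gradients $\nabla_zH_i$ with $H_i=0$ are linearly dependent. If $m$ components vanish, this condition on the 1-jet of $H$ has codimension $m+\max(n_2-m+1,0)\ge n_2+1$.

Let $k=n_1+2$. Polynomials of degree at most $2k-1$ take arbitrary 1-jets at $k$ distinct points. Therefore the tuples $(c,x,t,z_1,\dots,z_k)$, with $c$ of degree at most $2k-1$ and with distinct singular $z_i$, form a constructible set of dimension at most
$$\dim\mathcal P_{2k-1}+(n_1+1)+kn_2-k(n_2+1)=\dim\mathcal P_{2k-1}-1 .$$
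Almost every real $c$ lies outside its projection. Add a small such $c$ to $(f,g)$.

Now, at $c=0$, every $(x,t)$ has only finitely many complex singular points. The maximal minors of $A$ annihilate its cokernel over $\mathbb R[z]$. By the Nullstellensatz, this cokernel is finite-dimensional. By Lemma 4.2(1), each real $(x,t)$ is $D$-good for some $D$. Lemma 4.2(3) and compactness give one $D$ for all of $K$. A second application, with $c\in\mathcal P_D$ among the parameters, completes the step.

*Step 2. We arrange transversality.*

Let $\mathbf E$ be the set of $(c,x,t,y)\in\mathcal P_D\times\mathbb R^{n_1+1}\times\Theta$ such that $H_0=0$ and $H\le0$ at $y$, and no $z\in\Theta$ satisfies $H<0$. Let $\mathbf M\subset\mathbf E$ be the subset on which no $z\in\Theta$ satisfies both $H\le0$ and $H_0<0$. These sets are semialgebraic, and $\mathbf E$ is closed. Take a Whitney stratification of $\mathbf E$ compatible with $\mathbf M$.

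By Sard's theorem, there are arbitrarily small $\bar c$ and $\bar\tau$ such that, for every stratum and every $I\subset\{1,\dots,p\}$, the point $(\bar c,\bar\tau_I)$ is a regular value of $(c,G_I(x,y))$ on that stratum. Replace $(f,g)$ by $(f,g)+\bar c$ and $G$ by $G-\bar\tau$, and translate $c$ accordingly. Step 1 remains valid. On every stratum, the map $\Gamma_0=(c,G(x,y))$ is now transversal to all faces of $Q:=\{0\}\times(-\mathbb R_+^p)$. We fix these data.

*Step 3. Along a smooth family $(f^\sigma,g^\sigma,G^\sigma)$ through these data, the type of $(E^\sigma,M^\sigma)$ is constant for small $\sigma$.*

Define $H$ with the additional parameter $\sigma$. Lemma 4.2(2) and a partition of unity in $(x,t)$ give
$$\partial H/\partial\sigma=(\nabla_zH)\,\xi+(\operatorname{diag}H)\,\xi'+P(\sigma,c,x,t)(z)$$
for small $(\sigma,c)$ and for $(x,t,z)$ near $K\times\Theta$. Consider the flow
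$$dc/d\sigma=-P,\qquad dz/d\sigma=-\xi,$$
with $(x,t)$ fixed. Along it, $dH_i/d\sigma=\xi_i'H_i$, so the sign of each $H_i$ is preserved. The motion of $c$ does not depend on $z$. By (A), a trajectory with $H\le0$ cannot meet $\operatorname{bd}\Theta$ while $(\sigma,c)$ is small. Hence the flow preserves, in both directions, the conditions that define $\mathbf E$ and $\mathbf M$.

Let $O=\{|c|<\delta\}\times\operatorname{int}K\times\operatorname{int}\Theta$ with $\delta$ small. For $e=(c,x,t,y)\in O$, denote its position at time $\sigma$ by $(c_\sigma,x,t,y_\sigma)$. Put $\Gamma_\sigma(e)=(c_\sigma,G^\sigma(x,y_\sigma))$ and
$$\mathbf W=\{(\sigma,e):|\sigma|<\sigma_0,\ e\in\mathbf E\cap O,\ \Gamma_\sigma(e)\in Q\}.$$
For small $\sigma_0$, the map $(\sigma,e)\mapsto(\sigma,x,y_\sigma)$ is a homeomorphism of $\mathbf W$ onto $\{(\sigma,w):|\sigma|<\sigma_0,\ w\in E^\sigma\}$. Its inverse sets $t=f^\sigma(w)$ and $c=0$, and follows the flow backwards. Points with $e\in\mathbf M$ correspond to points of $M^\sigma$. In particular, $\sigma$ is proper on $\mathbf W$.

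After decreasing $\sigma_0$, the restriction of $\Gamma_\sigma$ to each stratum is transversal to the faces of $Q$. Otherwise, by properness, points of nontransversality would converge to a point of $\mathbf W$ with $\sigma=0$. Whitney's condition (a), for $\mathbf E$ and for $Q$, would then contradict Step 2.

It follows that $(\sigma,e)\mapsto(e,\Gamma_\sigma(e))$ is transversal to the strata of $\mathbf E\times Q$, even for fixed $\sigma$. So its preimage $\mathbf W$ is Whitney stratified, and $\sigma$ is a submersion on each stratum. Proposition 2.4 completes the step.

*Step 4. We pass to a neighborhood.*

Denote the fixed data by $\mathcal D$. Suppose that $\mathcal D_l\to\mathcal D$ in $C^\infty$ and that each $\mathcal D_l$ has a type different from that of $\mathcal D$. Choose smooth functions $\chi_l(\sigma)$ with disjoint compact supports in $(0,\infty)$ and $\chi_l(1/l)=1$. After passing to a subsequence of $(\mathcal D_l)$, the $C^l$ norm of $\chi_l(\mathcal D_l-\mathcal D)$ on $\mathbb R\times\{|w|\le l\}$ is at most $2^{-l}$. Then
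$$\mathcal D+\sum_l\chi_l(\sigma)(\mathcal D_l-\mathcal D)$$
is a smooth family that equals $\mathcal D$ at $\sigma=0$ and $\mathcal D_l$ at $\sigma=1/l$. This contradicts Step 3. □

## 5 Conclusions

The max–min reformulation violates MFCQ because the constraints at $y$ cancel against the competitor $z=y$. Measuring multipliers by their moments about $y$ removes this cancellation. Under (A), the resulting condition holds at every feasible point for an open and dense set of $C^3$ data, in all dimensions. It gives local equivalence and a normal multiplier rule for all locally Lipschitz objectives at once. Lower level derivatives of order two in the Lagrangian are always sufficient for these data, and they are needed on an open set of biobjective problems. Generic smooth bilevel feasible sets are also topologically stable.

Relations (E1)–(E4) follow from the definition of a multiplier and give a sufficient test for RMFCQ. We do not claim that they characterize the multipliers, or that they include the sign conditions of M-stationarity. We also leave open whether RMFCQ alone implies topological stability.
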